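\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\CS}{\operatorname{CS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Replicability Without Shared Labels}
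\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A replicable algorithm gives the same answer on two independent samples when the two runs share a random seed. Banihashem et al.\ (2026) proved that $k$ replicable problems of sample complexity $n$ can be solved together with $\widetilde O(nk)$ samples. They also proved that if the correct answers do not depend on the labels of the domain elements, then a replicable algorithm can ignore the labels at no cost in samples. We determine how far these results extend to answers that \emph{refer} to the labels, such as a list of heavy hitters, a classifier, or one verdict per problem. The counterpart of invariance is then \emph{equivariance}: for every seed, relabeling the input relabels the output.

We show that equivariance under relabeling of the domain cubes the sample complexity in the worst case. Every $n$-sample replicable algorithm for a symmetric problem can be made equivariant and $\rho$-replicable with $O(n^3/\rho^2)$ samples, whatever the size of the domain, if it may output a distribution over answers. The problem of naming an element of the support shows that this is optimal.

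We next show that linear composition is incompatible with symmetry. A composition that treats its $k$ problems alike needs $\Theta(nk^2/\rho^2)$ samples, even when all problems are known in advance. The same argument gives tight bounds of $\Theta(1/(\nu\eps^2\rho^2))$ for heavy hitters and $\Theta(d^3/(\alpha^2\rho^2))$ for learning a distribution on $d$ points.

Finally, for an arbitrary finite group $G$, the worst-case overhead is the square of the largest diameter of a Cayley graph of a subgroup of $G$, up to factors polylogarithmic in $|G|$. For PAC learning with $d$ interchangeable Boolean features, the overhead is $e^{(2+o(1))\sqrt{d\ln d}}$.
\end{abstract}

\section{Introduction}

\emph{Replicability}, introduced by Impagliazzo, Lei, Pitassi, and Sorrell~\cite{ILPS22}, asks that two runs of an algorithm with independent samples and a common seed return the same output with probability at least $1-\rho$. The definition names the seed as the resource that the runs share. They also share a second one: both use the same labels for domain elements, features, and problems. Many replicable algorithms rely on this, since they attach separate random bits to each label.

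Banihashem, Bateni, Esfandiari, Goudarzi, and Hajiaghayi~\cite{BBEGH26} proved two general results that bear on this point. Their composition theorem solves $k$ problems, each of replicable sample complexity $n$, with $\widetilde O(nk/\rho^2)$ samples. Their label-invariance theorem says that shared labels are unnecessary whenever relabeling the domain leaves the set of correct answers unchanged. With the same samples and a factor $2$ in $\rho$, one can then ensure $\cA(gS;r)=\cA(S;r)$ for every permutation $g$ and every seed $r$. This was previously known for binary tests~\cite{AACNS25}, and \cite{BBEGH26} extend it to all finite output spaces.

The second theorem covers tasks such as uniformity testing and entropy estimation. It does not cover the coin, heavy-hitter, or PAC learning problems studied in the same paper. These problems are symmetric too, but their answers move with the labels. For them the natural requirement is
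\begin{equation}\label{eq:equiv}
\cA(gS;r)=g\,\cA(S;r)\qquad\text{for every relabeling $g$, sample $S$, and seed $r$.}
\end{equation}
We call such an algorithm \emph{equivariant}.

\begin{tcolorbox}[colback=gray!5,colframe=black!20]
\textbf{Question.} Can a replicable algorithm for a symmetric problem always be made equivariant, and at what cost in samples? In particular, can linear composition treat its $k$ problems alike?
\end{tcolorbox}

We answer both parts with lower bounds and algorithms that match them. The cost is cubic for relabelings of the domain, it cancels the whole gain of the composition theorem, and it is superpolynomial for relabelings of features.

\paragraph{What equivariance means for replication.}
Suppose two laboratories analyze blinded data. Each sees its own code names, and the results are compared after the codes are revealed. Replicability in this setting is equivalent, up to a factor $2$, to replicability together with \eqref{eq:equiv} (Lemma~\ref{lem:blind}). Equivariance also protects a seed that has been registered in advance: without it, an analyst who dislikes an outcome can rename the data and obtain another.

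The paper makes three contributions.
\begin{itemize}
\item The optimal general conversion from replicable to label-equivariant replicable algorithms takes $n$ samples to $\Theta(n^3/\rho^2)$.
\item For $k$ coins, heavy hitters, and distribution learning, we find the equivariant sample complexity up to constant factors. The bound for coins is a quadratic lower bound for \emph{non-adaptive} composition.
\item For general finite groups, we characterize the overhead by diameters of Cayley graphs. This yields a concept class that is learnable replicably, and also equivariantly, from polynomially many samples, but not both at once.
\end{itemize}

\section{Our Results}

A problem is \emph{$G$-symmetric} if applying $g\in G$ to the distribution applies $g$ to its set of correct answers. It is \emph{label-symmetric} if $G$ consists of all permutations of the domain. Some symmetric problems have ties that no equivariant algorithm can break. For instance, if it must name a point under the uniform distribution, then it names all points equally often, for every seed. We therefore allow a \emph{lottery algorithm}, which outputs a distribution over answers. The two runs must produce the same distribution, and the algorithm fails if a draw from it is incorrect. All our lower bounds hold for lottery algorithms, and hence for ordinary ones. Formal definitions are in Section~\ref{sec:prelim}.

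\subsection{The Cubic Cost of Label Equivariance}

\begin{theorem}[Main Theorem]\label{thm:cubic}
Suppose a label-symmetric problem with finite domain and output space has an $\eta$-replicable algorithm with $n$ samples and failure probability $\beta$. For every $\rho\le\eta$, it has an equivariant $\rho$-replicable lottery algorithm with failure probability $\beta+11\eta$ and sample complexity
\[
O\left(\frac{(n+\log(1/\eta))^3}{\rho^2}\right).
\]
Conversely, for every constant $\eta$ and all large $n$, there is such a problem with $\beta=0$ for which every equivariant $\rho$-replicable lottery algorithm with $\rho\le1/16$ and failure probability $1/16$ needs $\Omega(n^3/\rho^2)$ samples.
\end{theorem}

\paragraph{Our approach.}
We sort the domain into buckets on which $\sqrt{D(x)}$ varies by $O(1/\sqrt n)$. The buckets can be found replicably and equivariantly with $O(n^3/\rho^2)$ samples, and they take the place of labels. We then average the answer over permutations $h$ that preserve the buckets.

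The difficulty is to show that this averaging preserves correctness. The samples from $D$ and from $hD$ can be almost perfectly distinguishable, so a direct coupling fails. We prove that a \emph{replicable} algorithm cannot make use of the difference (Lemma~\ref{lem:bucket}). The spectral gap of random transpositions bounds the variance caused by shuffling the buckets by the variance caused by resampling, and replicability makes the latter small.

\subsection{Lower Bounds for Composition and Estimation}

We consider four problems. In the first the group permutes the coins, and in the others it permutes the domain.
\begin{itemize}
\item \textbf{Coins} ($k\ge4$, $\tau\le1/4$). The domain is $\{0,1\}^k$. Output $y\in\{0,1\}^k$ such that $y_i=1$ if the mean $\theta_i$ of coordinate $i$ is at least $1/2+\tau$, and $y_i=0$ if it is at most $1/2-\tau$.
\item \textbf{Heavy hitters} ($\nu\le1/8$, $\eps\le\nu/2$, at least $1/\nu$ domain elements). Output a set that contains every $x$ with $D(x)\ge\nu$ and no $x$ with $D(x)\le\nu-\eps$.
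\item \textbf{Distribution learning} ($d\ge4$, $\alpha\le1/20$). The domain is $[d]$. Output $y\in\R^d$ with $\|y-D\|_1\le\alpha$.
\item \textbf{Support element} ($d\ge4$). The domain is $[d]$. Output $x$ with $D(x)>0$.
\end{itemize}

\begin{theorem}\label{thm:table}
For $\rho\le1/16$ and failure probability $1/16$, the $\rho$-replicable sample complexities satisfy the bounds below. In the first three rows the upper bounds are attained by ordinary algorithms.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
\textbf{Problem} & \textbf{With shared labels} & \textbf{Equivariant}\\
\midrule
Coins & $O(k/(\tau^2\rho^2))$ & $\Theta(k^2/(\tau^2\rho^2))$\\
Heavy hitters & $O(1/(\eps^2\rho^2))$ & $\Theta(1/(\nu\eps^2\rho^2))$\\
Distribution learning & $O(d^2/(\alpha^2\rho^2))$ & $\Theta(d^3/(\alpha^2\rho^2))$\\
Support element & $O(d/\rho^2)$ & $\Theta(d^3/\rho^2)$\\
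\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The new content is the lower bounds. The upper bounds follow from known rounding methods.

One coin has sample complexity $n=\Theta(1/\tau^2)$ at constant replicability, so the first row says that equivariant composition needs $\Omega(nk^2/\rho^2)$ samples. This is the cost of running one $(\rho/k)$-replicable algorithm, with one seed, on each problem separately. In the $\Omega(nk^2)$ lower bound of \cite{BBEGH26}, each answer is due before the next problem arrives. Here the algorithm sees all the data at once.

The second row concerns the heavy-hitter bound $\widetilde O(1/(\nu\eps^2\rho^2)+\log(1/\beta)/\eps^2)$ of \cite{BBEGH26}, which builds on~\cite{EKMVZ23}. The factor $1/\nu$ in its first term can be removed, but only by an algorithm that uses the labels.

\paragraph{Proof sketch.}
We spread $k$ items between the two extremes that must be told apart, and perturb them so that neighbors sometimes cross. A correct output must distinguish some pair of neighbors. When that pair coincides, symmetry prevents the output from having probability above $1/2$. Each output must therefore lose its majority within a step that is a $1/k$ fraction of the whole range. We charge each output to its own pair, which avoids a union bound over pairs.

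\subsection{General Groups}

For a finite group $G$, let $\diam^*(G)$ be the largest diameter of a connected undirected Cayley graph of a subgroup of $G$.

\begin{theorem}\label{thm:group}
Let $G$ be a nontrivial finite group, $\Delta=\diam^*(G)$, and $L=\lceil\log_2|G|\rceil$.
\begin{enumerate}
\item Suppose a $G$-symmetric problem with finite domain and output space has an $\eta$-replicable algorithm with $n$ samples and failure probability $\beta$. For every $\rho\le\eta$, it has an equivariant $\rho$-replicable lottery algorithm with failure probability $\beta+4\eta$ and sample complexity
\[
O\left(\frac{n\,\Delta^2\log^2(|G|/\rho)}{\eta\rho^2}\right).
\]
\item If $\Delta\ge3L$, there is a $G$-symmetric PAC learning problem with $n=O(L^2)$, for any constants $\eta,\beta>0$, on which every equivariant $\rho$-replicable lottery algorithm with $\rho\le1/16$ and failure probability $1/16$ needs $\Omega(\Delta^2/(\rho^2L^4))$ samples.
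\end{enumerate}
\end{theorem}

If $\Delta<3L$, the first part already makes the dependence on $G$ polylogarithmic.

\paragraph{Why the diameter appears.}
If $D$ and $gD$ cannot be told apart from the sample, then the usual output of an equivariant replicable algorithm is fixed by $g$. It is then fixed by the whole subgroup that such elements generate. Products of them can move $D$ up to $\Delta$ times as far as one of them does. The algorithm must therefore resolve distances that are $\Delta$ times smaller than the problem itself requires.

\paragraph{Application.}
Let $\Sym_d$ permute the features of $\{0,1\}^d$. In the next statement learners are ordinary algorithms, possibly improper, with error $1/4$ and failure probability $1/16$ in the realizable setting.

\begin{corollary}\label{cor:features}
Fix $\rho\le1/16$. Every class $\cH$ on $\{0,1\}^d$ that is closed under feature permutations has an equivariant $\rho$-replicable learner with $e^{(2+o(1))\sqrt{d\ln d}}\log^2(2|\cH|)$ samples. Some such class with $|\cH|\le d!$ requires $e^{(2-o(1))\sqrt{d\ln d}}$ samples. That class can be learned from $\operatorname{poly}(d)$ samples if either equivariance or replicability is dropped.
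\end{corollary}

Our general conversions concern sample complexity, and we make no claim about their running time.

\subsection*{Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions. Section~\ref{sec:lower} proves Theorem~\ref{thm:table}, Section~\ref{sec:cubic} proves Theorem~\ref{thm:cubic}, and Section~\ref{sec:group} proves Theorem~\ref{thm:group} and Corollary~\ref{cor:features}. Two auxiliary proofs are deferred to Section~\ref{sec:omitted}.

\section{Related Work}\label{sec:related}

\paragraph{Label invariance.}
Liu and Ye~\cite{LY24} proved a lower bound for label-invariant replicable uniformity testers and asked whether the restriction matters. Aamand et al.~\cite{AACNS25} showed that it does not for binary tests, and \cite{BBEGH26} showed this for all finite output spaces. In our terms, these results treat the case where the group acts trivially on outputs. We use the random relabeling of \cite{BBEGH26} as a first step. The chain of nearby distributions in Section~\ref{sec:grouplb} follows the method of \cite{AACNS25}.

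\paragraph{Composition and tilings.}
Nearly linear bounds for $k$ coins appear in \cite{KVYZ23,HIKLY24}, and \cite{BBEGH26} obtained them for arbitrary problems. Hopkins et al.~\cite{HIKLY24} relate replicable mean estimation to tilings of small surface area. The best body that tiles $\R^k$ by integer translations has surface area $\Theta(\sqrt k)$~\cite{KORW08}. Braverman and Minzer~\cite{BM21} showed that this becomes $\Theta(k/\sqrt{\log k})$ if the body must be symmetric under coordinate permutations. Their theorem is the closest precedent for our coin bound, and it rests on the same obstacle: a symmetric rule cannot separate two coordinates that coincide. Our bound assumes no periodicity, covers lotteries, and is tight in $\rho$. It also shows that their logarithmic saving is not available to replicable algorithms, which must work for every distribution.

\paragraph{Equivariant learning.}
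Known lower bounds for equivariant learners~\cite{Ng04,AB22} use equivariance of the output \emph{distribution}, which forces the learner to handle a whole orbit of targets. For a symmetric problem and a finite group, that weaker property is free. Frames~\cite{PAB22} are equivariant set-valued maps into the group, and Dym, Lawrence, and Siegel~\cite{DLS24} study obstructions to their continuity. The frames we build are random and must be exactly equal on independent samples. Larsen et al.~\cite{LMPS26} use a Cayley graph in a different way, to prove a nearly $(\log|\cH|)^{3/2}$ lower bound for unrestricted replicable learning.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Symmetric problems.}
A finite group $G$ acts on a finite domain $\cX$ and on an output space $\cY$. It acts on samples entrywise and on distributions by $(gD)(x)=D(g^{-1}x)$. A \emph{statistical problem} $\cT$ assigns a set $\cT(D)\subseteq\cY$ of correct answers to each distribution $D$ on $\cX$. It is \emph{$G$-symmetric} if $\cT(gD)=g\cT(D)$ for all $g$ and $D$.

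\begin{definition}
A \emph{lottery algorithm} $\cB$ maps a sample $S\in\cX^m$ and a seed $r$ to a finitely supported distribution $\cB(S;r)$ on $\cY$. It is \emph{ordinary} if this is always a point mass, and \emph{equivariant} if it satisfies \eqref{eq:equiv}. It is \emph{$\rho$-replicable} with \emph{failure probability} $\beta$ if, for every $D$ and independent $S,S'\sim D^m$,
\[
\Pr[\cB(S;r)\ne\cB(S';r)]\le\rho
\qquad\text{and}\qquad
\Pr_{S,\,r,\,y\sim\cB(S;r)}[y\notin\cT(D)]\le\beta .
\]
\end{definition}

If $p$ is the law of the output for a fixed seed, then two runs with that seed disagree with probability $1-\|p\|_2^2$.

An equivariant $\rho$-replicable algorithm clearly satisfies the hypothesis of the next lemma. The lemma gives the converse, and so transfers our lower bounds to blinded replication. It is proved in Section~\ref{sec:omitted}.

\begin{lemma}\label{lem:blind}
Let a lottery algorithm $\cA$ solve a $G$-symmetric problem with failure probability $\beta$. Suppose $\Pr[\cA(S;r)\ne g^{-1}\cA(gS';r)]\le\rho$ for every $D$ and $g$, where $S,S'\sim D^m$ are independent. Then there is an equivariant $2\rho$-replicable lottery algorithm with $m$ samples and failure probability $2\beta$.
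\end{lemma}

\paragraph{Distances and correlated sampling.}
We write $u_+=\max\{u,0\}$ and $[u]_0^1=\min\{u_+,1\}$, and $\hat D$ for the empirical distribution of the sample. Let $\Hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Then $\TV\le\Hel$, and $\Hel^2$ is subadditive over product distributions. In particular,
\begin{equation}\label{eq:hel}
\TV(P^m,Q^m)\le\sqrt m\,\Hel(P,Q).
\end{equation}
For a random vector $V$, let $\Var V=\E\|V-\E V\|_2^2$. For a subgroup $H$, let $\Avg_HQ=|H|^{-1}\sum_{h\in H}hQ$.

\begin{lemma}[Correlated sampling \cite{Bro97,KT02,Hol07}]\label{lem:cs}
On any finite set there is a map $\CS(P,r)\in\operatorname{supp}P$ that has law $P$ over a random seed $r$ and satisfies
\[
\TV(P,Q)\le\Pr_r[\CS(P,r)\ne\CS(Q,r)]\le2\TV(P,Q).
\]
\end{lemma}

We also need two known ways to round a vector. The first is the random shift used in \cite{ILPS22}. The second follows Raz~\cite{Raz08} and Kindler et al.~\cite{KORW08}. A proof is included in Section~\ref{sec:omitted}.

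\begin{lemma}\label{lem:round}
Let $I$ be finite and $K>0$. There are randomized maps $R$ and $R'$ that send each $s\in[0,K]^I$ to an integer vector at $\ell_\infty$ distance less than $1$, such that with a shared seed
\[
\Pr[R(s)\ne R(s')]\le\|s-s'\|_1,\qquad \Pr[R'(s)\ne R'(s')]\le\pi\|s-s'\|_2 .
\]
The first is $R(s)_i=\lfloor s_i+U\rfloor$ for a single uniform $U\in[0,1)$, so it commutes with permutations of $I$.
\end{lemma}

\section{Lower Bounds for Composition and Estimation}\label{sec:lower}

This section proves Theorem~\ref{thm:table}. All four lower bounds come from one lemma, which says that with few samples the output must treat all $k$ items alike.

\begin{lemma}\label{lem:ladder}
Let $\Sym_k$ be a subgroup of $G$, and let $\Omega=\prod_{i=1}^k[i,i+2]$. Let $(D_t)_{t\in\Omega}$ be distributions such that
\begin{enumerate}
\item $D_t$ is fixed by the transposition $(i\ \,i{+}1)$ whenever $t_i=t_{i+1}$, and
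\item $\Hel(D_t,D_{t'})\le\lambda|t_i-t'_i|$ whenever $t$ and $t'$ differ only in coordinate $i$.
\end{enumerate}
Let $\cB$ be an equivariant $\rho$-replicable lottery algorithm with $m$ samples. For uniform $t\in\Omega$ and $S\sim D_t^m$,
\[
\Pr[\cB(S;r)\text{ is not $\Sym_k$-invariant}]\le(4+128\lambda\sqrt m)\,\rho .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\lambda\sqrt m$. Fix a seed $r$ and an output $y$ that is not invariant, and let $p(t)=\Pr_{S\sim D_t^m}[\cB(S;r)=y]$. We show that
\begin{equation}\label{eq:one-output}
\E_t[p]\le(4+128\Lambda)\,\E_t[p(1-p)].
\end{equation}
The sum of $p(1-p)$ over all outputs is the probability that two runs disagree. So the lemma follows by summing \eqref{eq:one-output} over the finitely many non-invariant outputs and averaging over $r$.

Adjacent transpositions generate $\Sym_k$, so some $\sigma=(i\ \,i{+}1)$ has $\sigma y\ne y$. If $t_i=t_{i+1}$, then $y$ and $\sigma y$ are equally likely by equivariance, and hence $p(t)\le1/2$. Define $\psi=[4p-2]_0^1$. Then $\psi$ vanishes when $t_i=t_{i+1}$. Moreover,
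\begin{equation}\label{eq:psi}
p\le\psi+4p(1-p),
\end{equation}
because $4(1-p)\ge1$ if $p\le3/4$ and $\psi=1$ otherwise.

By \eqref{eq:hel}, $p$ is $\Lambda$-Lipschitz in each coordinate. The function $\psi$ is locally constant where $p\notin[1/2,3/4]$, and elsewhere $p(1-p)\ge3/16$. Thus, almost everywhere,
\begin{equation}\label{eq:grad}
|\partial_j\psi|\le\tfrac{64}{3}\Lambda\,p(1-p)\qquad\text{for every }j.
\end{equation}
Fix all coordinates except $(u,v)=(t_i,t_{i+1})$. For any $s\in[i+1,i+2]$, move from $(u,v)$ to $(s,v)$ and then to $(s,s)$, where $\psi$ vanishes. This gives
\[
\psi(u,v)\le\int_i^{i+2}|\partial_i\psi(u',v)|\,du'+\int_{i+1}^{i+3}|\partial_{i+1}\psi(s,v')|\,dv'.
\]
Average over $t$ and over uniform $s$, whose density is at most twice that of $t_i$. With \eqref{eq:grad}, we obtain
\[
\E\psi\le2\,\E|\partial_i\psi|+4\,\E|\partial_{i+1}\psi|\le128\Lambda\,\E[p(1-p)].
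\]
Together with \eqref{eq:psi}, this proves \eqref{eq:one-output}.
\end{proof}

\subsection{The Four Hard Families}

Suppose that, for every $t$, each $\Sym_k$-invariant lottery puts mass at least $1/8$ on answers that are incorrect for $D_t$. An algorithm with failure probability $1/16$ must then output a non-invariant lottery with probability at least $1/2$. Since $4\rho\le1/4$, Lemma~\ref{lem:ladder} gives
\begin{equation}\label{eq:conclude}
m\ge(512\lambda\rho)^{-2}.
\end{equation}
It remains to choose the families. Let $q=\lfloor k/4\rfloor\ge k/8$ and
\[
\ell(u)=\left[\frac{u-q-2}{k-2q-1}\right]_0^1 .
\]
For $k\ge4$ this function is $(4/k)$-Lipschitz. For every $t\in\Omega$, we have $\ell(t_i)=0$ for the first $q$ indices and $\ell(t_i)=1$ for the last $q$. In each family below, the first condition of Lemma~\ref{lem:ladder} is immediate.

\paragraph{Coins.}
Let the coins be independent with means $1/2-\tau+2\tau\ell(t_i)$. Two Bernoulli laws with means $a,b\in[1/4,3/4]$ have Hellinger distance at most $\sqrt2|a-b|$, so we may take $\lambda=8\sqrt2\,\tau/k$. A correct answer has $(y_1,y_k)=(0,1)$. An invariant lottery gives the same mass to $(1,0)$, so it fails with probability at least $1/2$.

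\paragraph{Heavy hitters.}
Let $k=\lfloor1/(2\nu)\rfloor\ge\max\{4,1/(4\nu)\}$. Give element $i\le k$ the mass $\nu-\eps+\eps\ell(t_i)\ge\nu/2$, and give the remaining mass, which is at least $1/2$, to one further element. Moving mass $\delta$ between that element and $i$ has squared Hellinger distance at most $\delta^2(1/(2\nu)+1/2)\le\delta^2/\nu$. So we may take $\lambda=4\eps/(k\sqrt\nu)\le16\eps\sqrt\nu$. A correct set contains $k$ and omits $1$, so an invariant lottery again fails with probability at least $1/2$.

In the last two families, $k=d$ and $\sqrt{D_t}=v/\|v\|_2$ for a vector $v=v(t)$. The map $v\mapsto v/\|v\|_2$ is $(1/c)$-Lipschitz on $\{\|v\|_2\ge c\}$, since projection onto a ball is $1$-Lipschitz.

\paragraph{Distribution learning.}
Let $v_i=\sqrt{1+20\alpha\ell(t_i)}$. Then $d\le\|v\|_2^2\le2d$, and we may take $\lambda=40\alpha/d^{3/2}$. If $\sigma$ exchanges the first $q$ elements with the last $q$, then
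\[
\|D_t-\sigma D_t\|_1\ge\frac{2q\cdot20\alpha}{2d}>2\alpha .
\]
Thus $y$ and $\sigma y$ are never both correct, and an invariant lottery fails with probability at least $1/2$.

\paragraph{Support element.}
Let $v_i=\ell(t_i)$. Then $\|v\|_2^2\ge q\ge d/8$, and we may take $\lambda=12/d^{3/2}$. The only invariant lottery is the uniform one. It fails with probability at least $q/d\ge1/8$.

Substituting these values of $\lambda$ into \eqref{eq:conclude} proves the four lower bounds.

\subsection{Matching Algorithms}

For each problem we give a vector $s=s(D)$ such that any integer vector at $\ell_\infty$ distance less than $1$ from $s$ determines a correct output. The algorithm rounds $\hat s=s(\hat D)$. If this differs from the rounding of $s$ with probability at most $\rho/2$, then the algorithm is $\rho$-replicable and fails with probability at most $\rho/2$. By Lemma~\ref{lem:round}, an equivariant algorithm needs only $\E\|\hat s-s\|_1\le\rho/2$, and an unrestricted one needs only $\E\|\hat s-s\|_2\le\rho/(2\pi)$. We use $\E(\hat D(x)-D(x))^2\le D(x)/m$.

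\begin{itemize}
\item \emph{Coins.} Let $s_i=[(\theta_i-1/2+\tau)/(2\tau)]_0^1$ and output the rounded vector. The expected $\ell_2$ error is at most $\sqrt k/(4\tau\sqrt m)$, and the $\ell_1$ error is at most $\sqrt k$ times the $\ell_2$ error.

\item \emph{Heavy hitters.} Let $s_x=[(D(x)-\nu+\eps)/\eps]_0^1$ and output the elements rounded to $1$. The expected $\ell_2$ error is at most $1/(\eps\sqrt m)$. In $\ell_1$, the elements with $D(x)\ge\nu/4$ contribute at most $\sum_x\sqrt{D(x)/m}/\eps\le2/(\eps\sqrt{\nu m})$. Any other element contributes at most $\Pr[\hat D(x)\ge\nu/2]\le16D(x)/(m\nu^2)$, by Chebyshev's inequality. The total is at most $\rho/2$ for $m=O(1/(\nu\eps^2\rho^2))$.

\item \emph{Distribution learning.} Let $s=(d/\alpha)D$ and output $\alpha/d$ times the rounded vector. The expected errors are at most $d/(\alpha\sqrt m)$ in $\ell_2$ and $d^{3/2}/(\alpha\sqrt m)$ in $\ell_1$.

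\item \emph{Support element.} Let $s=d\cdot D$ and output the uniform lottery on the elements rounded to a positive value. There is such an element because some entry is at least $1$. The expected $\ell_1$ error is at most $d^{3/2}/\sqrt m$. With shared labels, output $\CS(\hat D,r)$ instead. This never fails, and two runs disagree with probability at most $\E\|\hat D-\hat D'\|_1\le2\sqrt{d/m}$.
\end{itemize}
This completes the proof of Theorem~\ref{thm:table}. \qed

\section{The Cubic Cost of Label Equivariance}\label{sec:cubic}

This section proves Theorem~\ref{thm:cubic}. We begin with two lemmas that hold for every group and are reused in Section~\ref{sec:group}.

\subsection{From Frames to Algorithms}\label{sec:frames}

Let $\cY$ be finite, and let $\cA$ be an $\eta$-replicable algorithm for a $G$-symmetric problem, with $n$ samples and failure probability $\beta$. Following \cite{BBEGH26}, add a uniform $g\in G$ to the seed and define
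\[
\cA'(S;r,g)=g^{-1}\cA(gS;r).
\]
This algorithm has the same parameters as $\cA$. It satisfies
\begin{equation}\label{eq:reseed}
\cA'(g_0S;r,g)=g_0\,\cA'(S;r,gg_0).
\end{equation}
Hence its output law $P_D$, over both the sample and the seed, satisfies $P_{gD}=gP_D$. It need not be equivariant, because the seed changes in \eqref{eq:reseed}. From now on $r$ denotes the whole seed of $\cA'$.

The first lemma is a form of the amplification argument of \cite{ILPS22} in which the seed is averaged out.

\begin{lemma}\label{lem:smooth}
For every integer $b\ge1$ there is a deterministic map from samples $S\in\cX^{bn}$ to distributions $Q_S$ on $\cY$ such that $Q_{gS}=gQ_S$ and, for every $D$ and independent $S,S'\sim D^{bn}$,
\[
\E\TV(Q_S,Q_{S'})\le4\sqrt{\eta/b},\qquad \TV(\E Q_S,P_D)\le2\eta .
\]
\end{lemma}

\begin{proof}
Split $S$ into $b$ blocks. Let $\hat p_r$ be the empirical law of the outputs of $\cA'(\cdot;r)$ on the blocks, and let $p_r=\E_S\hat p_r$. With $\mathbf u$ the uniform distribution on $\cY$, set
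\[
\omega_r(y)=(2\hat p_r(y)-1)_+,\qquad q_r=\omega_r+(1-\|\omega_r\|_1)\mathbf u,\qquad Q_S=\E_r\,q_r .
\]
The identity $Q_{gS}=gQ_S$ follows from \eqref{eq:reseed}.

Use primes for the quantities computed from $S'$. Each $\omega_r$ has at most one nonzero entry, so
\[
\TV(q_r,q_r')\le\|\omega_r-\omega_r'\|_1\le\sqrt2\,\|\omega_r-\omega_r'\|_2\le2\sqrt2\,\|\hat p_r-\hat p_r'\|_2 .
\]
Also $\E\|\hat p_r-\hat p'_r\|_2^2=(2/b)\,\E_r[1-\|p_r\|_2^2]\le2\eta/b$. This gives the first bound.

Both $q_r$ and $\hat p_r$ dominate $\omega_r$ entrywise. Therefore
\[
\TV(q_r,\hat p_r)\le1-\|\omega_r\|_1\le2(1-\|\hat p_r\|_\infty)\le2(1-\|\hat p_r\|_2^2).
\]
By Jensen's inequality the expectation is at most $2\,\E_r[1-\|p_r\|_2^2]\le2\eta$. Since $\E_{S,r}\hat p_r=P_D$, the second bound follows.
\end{proof}

A \emph{frame} is a randomized statistic $z(S)$, with values in a finite set on which $G$ acts, such that $z(gS)=gz(S)$ for each of its seeds. Let $G_z$ be the stabilizer of the value $z$. It consists of the relabelings that the frame leaves unresolved.

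\begin{lemma}\label{lem:frame}
For every frame $z$ on $\cX^{bn}$ there is an equivariant lottery algorithm with $bn$ samples and the following properties.
\begin{enumerate}
\item Two runs disagree with probability at most $\Pr[z(S)\ne z(S')]+8\sqrt{\eta/b}$.
\item Given $S$ and the seed of the frame, a draw from its lottery has law $\Avg_{G_z}Q_S$, where $z=z(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_{z,Q}$ be the law of the orbit $G\cdot(z,y)$ for $y\sim Q$. The algorithm computes $z=z(S)$ and draws an orbit $O$ from $\mu_{z,Q_S}$ by correlated sampling with an independent seed. It outputs the uniform distribution on $\{y':(z,y')\in O\}$.

Since $\mu_{gz,gQ}=\mu_{z,Q}$, replacing $S$ by $gS$ leaves $O$ unchanged and applies $g$ to the output. If $O=G\cdot(z,y)$, then the output is uniform on $G_zy$, which gives the second property. If two runs have the same $z$, then their orbits differ with probability at most $2\TV(Q_S,Q_{S'})$. Lemma~\ref{lem:smooth} now gives the first property.
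\end{proof}

\subsection{Shuffling Elements of Similar Mass}

Now let $G=\Sym_\cX$, and set
\[
N=\max\{2n,\,8\ln(1/\eta)\},\qquad w=1/\sqrt{8N}.
\]

\begin{lemma}\label{lem:bucket}
Partition $\cX$ into buckets such that $|\sqrt{D(x)}-\sqrt{D(x')}|\le w$ whenever $x$ and $x'$ share a bucket. Let $H$ be the group of permutations that preserve every bucket. Then $\TV(\Avg_HP_D,P_D)\le8\eta$.
\end{lemma}

The proof uses the spectral gap of random transpositions, in the following form.

\begin{lemma}[Diaconis and Shahshahani \cite{DS81}]\label{lem:ds}
For uniform $h\in\Sym_s$ and any map $\Phi$ from $\Sym_s$ to a Euclidean space,
\[
\Var\Phi(h)\le\frac1{2s}\sum_{i<j}\E\|\Phi(h)-\Phi((i\ j)h)\|_2^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bucket}]
\emph{Poissonization.}
For a distribution $D'$, let $M=(M_x)_{x\in\cX}$ have independent entries $M_x\sim\Poi(ND'(x))$. Put the multiset with these counts in uniformly random order and keep its first $n$ elements. If there are fewer than $n$, use a fixed sequence instead. This happens with probability at most $e^{-N/8}\le\eta$, and otherwise the sequence has law $(D')^n$.

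Let $f_r(M)\in\R^\cY$ be the law of the output of $\cA'(\cdot;r)$ on this sequence, given $M$. Let $F_r(D')=\E_{D'}f_r(M)$. For every $D'$,
\begin{equation}\label{eq:poisson}
\TV(\E_rF_r(D'),P_{D'})\le\eta,\qquad \E_r[1-\|F_r(D')\|_2^2]\le3\eta .
\end{equation}
Fix $r$ and write $f=f_r$ and $F=F_r$. For a pair $e=\{x,x'\}$ inside one bucket, define
\[
V_e(D')=\Var_{D'}\bigl(\E_{D'}[f\mid M_x,M_{x'}]\bigr).
\]

\emph{One transposition.}
Let $D'=hD$ with $h\in H$, and let $D''=(x\ x')D'$. We claim that
\begin{equation}\label{eq:swap}
\|F(D')-F(D'')\|_2^2\le V_e(D')+V_e(D'').
\end{equation}
The counts outside $e$ have the same law under $D'$ and $D''$. Thus $\varphi=\E[f\mid M_x,M_{x'}]$ is the same function in both cases. Let $\mu'$ and $\mu''$ be the two laws of $(M_x,M_{x'})$. Since
\[
\Hel^2(\Poi(u),\Poi(v))=2\bigl(1-e^{-(\sqrt u-\sqrt v)^2/2}\bigr)\le(\sqrt u-\sqrt v)^2,
\]
we have $\Hel^2(\mu',\mu'')\le2Nw^2=1/4$. Put $\xi=F(D')-F(D'')$ and $c=(F(D')+F(D''))/2$. Then $\xi=\sum(\mu'-\mu'')(\varphi-c)$, and the Cauchy--Schwarz inequality gives
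\begin{align*}
\|\xi\|_2^2
&\le\Hel^2(\mu',\mu'')\sum\bigl(\sqrt{\mu'}+\sqrt{\mu''}\bigr)^2\|\varphi-c\|_2^2\\
&\le\tfrac12\sum(\mu'+\mu'')\|\varphi-c\|_2^2
=\tfrac12\bigl(V_e(D')+V_e(D'')\bigr)+\tfrac14\|\xi\|_2^2 .
\end{align*}
Rearranging proves \eqref{eq:swap}.

\emph{Summing over pairs.}
Identify each bucket $B$ with $\mathbb Z_{|B|}$ and color the pair $\{x,x'\}$ by $x+x'$. Choose one uniform color in each bucket. The pairs with the chosen colors form a matching, which contains each pair of $B$ with probability $1/|B|$. The centered conditional expectations of $f$ on disjoint pairs are its projections onto orthogonal subspaces, because the counts are independent. Bessel's inequality, averaged over the matching, yields
\begin{equation}\label{eq:bessel}
\sum_B\frac1{|B|}\sum_{e\subseteq B}V_e(D')\le\Var_{D'}f\le1-\|F(D')\|_2^2 .
\end{equation}

\emph{A uniform shuffle.}
Let $\Phi(h)=F(hD)$ for uniform $h\in H=\prod_B\Sym_B$. Apply the Efron--Stein inequality across buckets and Lemma~\ref{lem:ds} within each bucket. Then use \eqref{eq:swap}, the uniformity of $(x\ x')h$, and \eqref{eq:bessel}. We get
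\[
\Var\Phi(h)\le\sum_B\frac1{2|B|}\sum_{e\subseteq B}2\,\E_hV_e(hD)\le\E_h[1-\|\Phi(h)\|_2^2].
\]
The independent coupling shows that $\TV(P,Q)\le1-\langle P,Q\rangle$. So for independent uniform $h,h'\in H$,
\[
\E\TV(\Phi(h),\Phi(h'))\le1-\|\E\Phi\|_2^2=\E[1-\|\Phi\|_2^2]+\Var\Phi\le2\,\E[1-\|\Phi\|_2^2].
\]
Averaging over $r$ and using \eqref{eq:poisson} gives $\E\TV(P_{hD},P_{h'D})\le6\eta+2\eta$. Finally, $\TV(P_{hD},P_{h'D})=\TV(P_D,h^{-1}h'P_D)$ and $h^{-1}h'$ is uniform in $H$. The lemma follows by convexity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cubic}}

Let $a=w/2$, so that $a^{-2}=32N$. Let $m=bn$ be the least multiple of $n$ that is at least $256/(a^6\rho^2)$. Then $m=O(N^3/\rho^2)$ and $8\sqrt{\eta/b}\le\rho/2$. Define
\[
s_x(D)=\bigl(\sqrt{D(x)}/a-1\bigr)_+ .
\]
We apply Lemma~\ref{lem:frame} to the frame $z(S)=R(s(\hat D))$, where $R$ is the rounding of Lemma~\ref{lem:round}. For the analysis, let $z^*=R(s(D))$, with the same shift $U$.

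\paragraph{Replicability.}
Consider an element $x$ with $p=D(x)$ and $\hat p=\hat D(x)$. If $p\ge a^2/2$, then
\[
\E|s_x(\hat D)-s_x(D)|\le\frac{\E|\hat p-p|}{a\sqrt p}\le\frac1{a\sqrt m}.
\]
There are at most $2/a^2$ such elements. If $p<a^2/2$, then $s_x(D)=0$ and
\[
s_x(\hat D)\le\frac{(\hat p-a^2)_+}{2a^2}\le\frac{(\hat p-p-a^2/2)_+}{2a^2}\le\frac{(\hat p-p)^2}{4a^4}.
\]
Here we used $\sqrt u-1\le(u-1)/2$ and $(u-c)_+\le u^2/(4c)$ for $c>0$. The last expression has expectation at most $p/(4a^4m)$. By Lemma~\ref{lem:round},
\[
\Pr[z(S)\ne z^*]\le\frac2{a^3\sqrt m}+\frac1{4a^4m}\le\frac\rho4 .
\]
Two frames therefore differ with probability at most $\rho/2$, and the algorithm is $\rho$-replicable.

\paragraph{Failure probability.}
If $z^*_x=z^*_{x'}$, then $|s_x(D)-s_{x'}(D)|<1$. Since $\sqrt{D(x)}/a\in[s_x(D),s_x(D)+1]$, this implies $|\sqrt{D(x)}-\sqrt{D(x')}|<2a=w$. So Lemma~\ref{lem:bucket} applies to the level sets of $z^*$, with $H=G_{z^*}$.

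A draw from the lottery has law $\E[\Avg_{G_{z(S)}}Q_S]$. Because $z^*$ is independent of $S$, this law is within $\rho/4$ of $\E_U[\Avg_{G_{z^*}}\E Q_S]$ in total variation. By Lemmas~\ref{lem:smooth} and~\ref{lem:bucket}, the latter is within $2\eta+8\eta$ of $P_D$. The failure probability is thus at most $\beta+11\eta$.

\paragraph{Tightness.}
Take the support element problem with $d=\lfloor\eta^2n/4\rfloor$. The algorithm $\CS(\hat D,r)$ with $n$ samples never fails and is $\eta$-replicable. By Theorem~\ref{thm:table}, an equivariant algorithm needs $\Omega(d^3/\rho^2)=\Omega(n^3/\rho^2)$ samples. \qed

\section{General Groups}\label{sec:group}

\subsection{The Lower Bound}\label{sec:grouplb}

Let $G$ act on a finite instance space $\cU$. It acts on labeled examples by $g(u,c)=(gu,c)$ and on hypotheses $f:\cU\to\{0,1\}$ by $(gf)(u)=f(g^{-1}u)$. Let $\cH$ be a class closed under $G$. The learning problem asks for a hypothesis of error at most $1/4$ whenever $D$ is realizable by $\cH$. This problem is $G$-symmetric.

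\begin{lemma}[Bun et al.\ \cite{BGH23}]\label{lem:finite}
For constant error, replicability parameter, and failure probability, every finite class $\cH$ has a replicable realizable PAC learner with $O(\log^2(2|\cH|))$ samples.
\end{lemma}

\begin{lemma}\label{lem:cayley}
Let $L=\lceil\log_2|G|\rceil\ge1$. Suppose a subgroup $H$ has a connected Cayley graph of diameter at least $\Delta\ge3L$, and some point of $\cU$ has trivial stabilizer in $H$. Then there is a $G$-closed class $\cH$ with $|\cH|\le|G|$ for which every equivariant $\rho$-replicable lottery learner with $\rho\le1/16$ and failure probability $1/16$ needs $\Omega(\Delta^2/(\rho^2L^4))$ samples.
\end{lemma}

The second part of Theorem~\ref{thm:group} follows from these two lemmas, with $G$ acting on $\cU=G$ by left multiplication.

\begin{proof}[Proof of Lemma~\ref{lem:cayley}]
Identify $H$ with the orbit of the given point, so that it acts on this orbit by left multiplication. Discard redundant generators, which cannot decrease the diameter. Each remaining generator at least doubles the subgroup generated by the earlier ones, so the remaining set $\Sigma$ has at most $L$ elements. Let $|x|$ denote word length and $B_j=\{x\in H:|x|\le j\}$. Choose $x^*$ with $|x^*|\ge\Delta$.

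\emph{The instance.}
We use the standard ball-growing argument. Let $W=\lfloor\Delta/(3L)\rfloor\ge\Delta/(6L)$. Since $|B_0|=1$ and $|B_{LW}|\le2^L$, some $j<L$ has $|B_{(j+1)W}|\le2|B_{jW}|$. Put
\[
B=B_{(j+1)W},\qquad v(x)=\bigl[j+1-|x|/W\bigr]_0^1\quad(x\in H).
\]
The radius of $B$ is at most $\Delta/3$, so $B$ and $Bx^*$ are disjoint. Let $\cH=\{\mathbf 1_{gB}:g\in G\}$. To sample from $D$, draw $x\in H$ with probability $v(x)^2/\|v\|_2^2$, and return $(x,1)$ or $(xx^*,0)$ with equal probability. This distribution is realized by $\mathbf 1_B$.

For $\sigma\in\Sigma$, the functions $v$ and $\sigma v$ differ by at most $1/W$ everywhere, and both vanish outside $B$. Also $v=1$ on $B_{jW}$. Hence
\begin{equation}\label{eq:near}
\Hel^2(D,\sigma D)=\frac{\|v-\sigma v\|_2^2}{\|v\|_2^2}\le\frac{|B|}{W^2|B_{jW}|}\le\frac2{W^2}.
\end{equation}

\emph{Invariant outputs fail.}
Under an $H$-invariant lottery, the probability of predicting $1$ is the same at all points of $H$. The expected error on $D$ is therefore $1/2$. As errors are at most $1$, the lottery puts mass at least $1/3$ on hypotheses of error above $1/4$.

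\emph{The output is usually invariant.}
Let the learner use $m\ge1$ samples. Call a seed \emph{settled} at a distribution if some output has probability above $2/3$ with that seed. With an unsettled seed, two runs disagree with probability at least $1/3$. So at any given distribution, the seed is unsettled with probability at most $3\rho$.

For each $\sigma\in\Sigma$, join the unit vectors $\sqrt D$ and $\sqrt{\sigma D}$ by the shorter great-circle arc. Its points are square roots of distributions, and by \eqref{eq:near} its length is at most $(\pi/2)\sqrt2/W\le3/W$. Cut it into $\lceil9\sqrt m/W\rceil$ equal pieces. By \eqref{eq:hel}, the laws of the sample at consecutive cut points are within $1/3$ in total variation. If a seed is settled at two consecutive points, then its majority outputs there are the same.

There are at most $9L\sqrt m/W$ interior cut points in all. So with probability at least $1-3\rho(1+9L\sqrt m/W)$, the seed is settled at $D$ and at all of them. Fix such a seed, and let $y$ be its majority output at $D$. By equivariance it is settled at $\sigma D$, with majority output $\sigma y$. Following the arc shows that $\sigma y=y$. This holds for all $\sigma\in\Sigma$, so $y$ is $H$-invariant. The failure probability with this seed is then at least $(2/3)(1/3)$. Consequently
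\[
\frac1{16}\ge\frac29\left(1-3\rho-\frac{27\rho L\sqrt m}{W}\right).
\]
With $\rho\le1/16$, this gives $\sqrt m\ge W/(54\rho L)\ge\Delta/(324\rho L^2)$.
\end{proof}

\subsection{The Upper Bound}

We prove the first part of Theorem~\ref{thm:group} by building a frame from the distribution $Q=Q_S$ of Lemma~\ref{lem:smooth}. Set
\[
\gamma=\frac{\eta}{4\Delta},\qquad
J=\left\lceil\frac1\gamma\ln\frac{16|G|^2}{\rho}\right\rceil,\qquad
b=\left\lceil\frac{(42J)^2\eta}{\rho^2}\right\rceil .
\]
The sample size $bn$ is as claimed. The seed of the frame consists of a uniform $\theta\in[2\gamma,4\gamma]$ and independent correlated sampling seeds $r_0,r_1,\dots,r_J$.
\begin{enumerate}
\item Let $H_\theta(Q)$ be the subgroup generated by $\{g:\TV(gQ,Q)\le\theta\}$.
\item Hash distributions on $\cY$ by $\phi(P)=(\CS(P,r_1),\dots,\CS(P,r_J))$.
\item Let $\kappa_Q$ be the law of $\phi(g^{-1}Q)$ for uniform $g\in G$, and let $v(Q)=\CS(\kappa_Q,r_0)$.
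\item Let $C(Q)=\{g:\phi(g^{-1}Q)=v(Q)\}$, which is nonempty. Return the set $z(Q)=H_\theta(Q)\,C(Q)\subseteq G$.
\end{enumerate}

\paragraph{Equivariance.}
We have $\kappa_{gQ}=\kappa_Q$, and so $C(gQ)=gC(Q)$. Also $H_\theta(gQ)=gH_\theta(Q)g^{-1}$. Thus $z(gQ)=gz(Q)$, where $G$ acts on its subsets by left multiplication. We apply Lemma~\ref{lem:frame} to the frame $S\mapsto z(Q_S)$.

\paragraph{Replicability.}
Fix $Q$ and $Q'$, and let $\delta=\TV(Q,Q')$. We claim that
\begin{equation}\label{eq:framestable}
\Pr[z(Q)\ne z(Q')]\le\rho/8+7J\delta .
\end{equation}
This is trivial if $\delta>\gamma$, because $J\gamma\ge1$. Otherwise we exclude three events.
\begin{itemize}
\item \emph{Two members of $GQ\cup GQ'$ at distance above $\gamma$ have the same hash.} There are at most $2|G|^2$ pairs. By Lemma~\ref{lem:cs}, this event has probability at most $2|G|^2e^{-\gamma J}\le\rho/8$.
\item \emph{The selected hashes $v(Q)$ and $v(Q')$ differ.} For each $g$, the hashes of $g^{-1}Q$ and $g^{-1}Q'$ differ with probability at most $2J\delta$. Hence $\E\TV(\kappa_Q,\kappa_{Q'})\le2J\delta$, and the event has probability at most $4J\delta$.
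\item \emph{The subgroups $H_\theta(Q)$ and $H_\theta(Q')$ differ.} Both lie between $H_{\theta-2\delta}(Q)$ and $H_{\theta+2\delta}(Q)$. An increasing chain of subgroups has at most $\log_2|G|$ jumps, and the event requires $\theta$ to be within $2\delta$ of a jump. Its probability is at most $4\delta\log_2|G|/(2\gamma)\le3J\delta$.
\end{itemize}
Suppose none of them occurs, and let $H$ be the common subgroup. For any $g\in C(Q)$ and $g'\in C(Q')$, the distributions $g^{-1}Q$ and $g'^{-1}Q'$ have the same hash. Therefore
\[
\TV(g'g^{-1}Q,Q)=\TV(g^{-1}Q,g'^{-1}Q)\le\gamma+\delta\le\theta .
\]
It follows that $Hg=Hg'$. So $z(Q)$ and $z(Q')$ are the same single right coset of $H$, which proves \eqref{eq:framestable}. By Lemmas~\ref{lem:smooth} and~\ref{lem:frame}, two runs disagree with probability at most
\[
\rho/8+(28J+8)\sqrt{\eta/b}\le\rho .
\]

\paragraph{Failure probability.}
Taking $Q'=Q$ above shows that, with probability at least $1-\rho/8$, the value $z(Q)$ is a single right coset of $H=H_\theta(Q)$. Its stabilizer is then $H$. Every $h\in H$ is a product of at most $\Delta$ elements that each move $Q$ by at most $\theta$. Since $G$ acts by isometries, $\TV(hQ,Q)\le\Delta\theta\le\eta$, and so $\TV(\Avg_HQ,Q)\le\eta$. By Lemma~\ref{lem:smooth}, a draw from the lottery has law within $\rho/8+\eta+2\eta\le4\eta$ of $P_D$. This completes the proof of Theorem~\ref{thm:group}. \qed

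\subsection{Application: Interchangeable Features}

We use two classical facts. Landau~\cite{Lan03} showed that the largest order of an element of $\Sym_d$ is $e^{(1+o(1))\sqrt{d\ln d}}$. Babai and Seress~\cite{BS92} showed that every connected Cayley graph of every subgroup of $\Sym_d$ has diameter at most $e^{(1+o(1))\sqrt{d\ln d}}$.

\begin{proof}[Proof of Corollary~\ref{cor:features}]
For the lower bound, let $\sigma\in\Sym_d$ have the largest order, and let $H=\langle\sigma\rangle$. The generator $\sigma$ gives a Cayley graph of diameter $\lfloor|H|/2\rfloor$. Let $u\in\{0,1\}^d$ have exactly one $1$ in each cycle of $\sigma$. Then $\sigma^ju=u$ only if every cycle length divides $j$, so $u$ has trivial stabilizer in $H$. Lemma~\ref{lem:cayley}, with $L=O(d\log d)$, gives a class $\cH$ of size at most $d!$ that needs $e^{(2-o(1))\sqrt{d\ln d}}$ samples.

Without equivariance, Lemma~\ref{lem:finite} learns this class from $O(d^2\log^2d)$ samples. Without replicability, output the majority vote of all consistent members of $\cH$, with ties labeled $1$. This rule is equivariant. After $O(d\log d)$ samples, all consistent members have error at most $1/8$ with probability at least $15/16$, and their vote then has error at most $1/4$.

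For the upper bound, start from the learner of Lemma~\ref{lem:finite} with error $1/16$ and $\eta=\beta=10^{-3}$. Apply the first part of Theorem~\ref{thm:group} with parameter $\min\{\rho,\eta\}$. The bound of Babai and Seress gives the stated sample size. Output the majority vote of the lottery, with ties labeled $1$, which preserves equivariance and replicability. By Markov's inequality, with probability at least $1-4(\beta+4\eta)\ge15/16$, the lottery puts mass at least $3/4$ on hypotheses of error at most $1/16$. Wherever the vote errs, such hypotheses of total mass at least $1/4$ err as well. The vote therefore has error at most $1/4$.
\end{proof}

\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Let $\pi_{S,r}$ be the law of $g^{-1}\cA(gS;r)$ for uniform $g\in G$. Then $\pi_{gS,r}=g\pi_{S,r}$. If some lottery has mass above $1/2$ under $\pi_{S,r}$, output it. Otherwise output the mixture of the lotteries under $\pi_{S,r}$. This algorithm is equivariant. Its mass on incorrect answers is at most twice that of the mixture, so its failure probability is at most $2\beta$.

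Apply the hypothesis to the distribution $gD$ and the element $g'g^{-1}$, and average over $g$ and $g'$. This gives $\E\langle\pi_{S,r},\pi_{S',r}\rangle\ge1-\rho$. By Markov's inequality, the inner product exceeds $1/2$ with probability at least $1-2\rho$. In that case some lottery has mass $u>1/2$ under $\pi_{S,r}$. If $u'$ is its mass under $\pi_{S',r}$, then
\[
\tfrac12<uu'+(1-u)(1-u')=\tfrac12+2(u-\tfrac12)(u'-\tfrac12).
\]
So $u'>1/2$, and the two runs agree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The integers $\lfloor s_i+U\rfloor$ and $\lfloor s'_i+U\rfloor$ differ with probability at most $|s_i-s_i'|$. A union bound proves the claim for $R$.

For $u\ge0$, let $\mu_u$ give mass $\cos^2(\pi(u-j)/2)$ to each integer $j$ with $|u-j|<1$. This is a probability distribution, and the continuous curve $u\mapsto\sqrt{\mu_u}$ has speed $\pi/2$ away from the integers. By subadditivity of $\Hel^2$, the products $\bigotimes_i\mu_{s_i}$ and $\bigotimes_i\mu_{s'_i}$ are within $(\pi/2)\|s-s'\|_2$ in total variation. Define $R'(s)$ by correlated sampling from $\bigotimes_i\mu_{s_i}$, and apply Lemma~\ref{lem:cs}.
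\end{proof}

\end{document}
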